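\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\intercal}
\newcommand{\PX}{\mathbb{P}_{\mathbf{X}^\intercal}}
\newcommand{\PZ}[1]{\mathbb{P}_{\mathbf{Z},#1}}
\DeclareMathOperator{\rank}{rank}

\title{Low-Rank Dynamic Mode Decomposition:\\
A Short Proof of Optimality by Rank-One Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the theorem of H\'eas and Herzet that gives an optimal
low-rank dynamic mode decomposition (DMD), and its error, in closed form.
The usual proofs reduce the problem to the Eckart--Young theorem or to an
equivalent result, which is where the rank constraint is actually handled.
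We give a direct proof that uses no such result. Any model of rank at most
$k$ admits a rank-one correction that lowers its squared error by at least
the square of the $(k+1)$-th singular value of the projected data, and the
closed-form model gains exactly this amount. A downward induction on $k$
then yields the minimizer and the error together. The proof consists of one
expanded square, one linear dependence and ordinary least squares.

\medskip\noindent
\textbf{Keywords:} Dynamic mode decomposition $\cdot$ reduced-rank
regression $\cdot$ Eckart--Young theorem
\end{abstract}

\section{Introduction}

\subsection{Context}\label{sec:context}

Suppose that a dynamical system with states in $\Rr^n$ is known only through
$m$ pairs of consecutive states. Store the first state of each pair as a
column of $\X\in\Rr^{n\times m}$, and its successor as the matching column
of $\Y\in\Rr^{n\times m}$. Low-rank DMD fits to these data a linear model of
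rank at most $k$, by solving
\begin{equation}\label{eq:prob}
\min_{A\in\Rr^{n\times n}:\ \rank(A)\le k} J(A),
\qquad J(A)=\|\Y-A\X\|_F^2 .
\end{equation}
Although the admissible set is not convex, H\'eas and
Herzet~\cite[Theorem~1]{HH} obtained a minimizer and the minimal value in
closed form, for arbitrary data. In statistics, \eqref{eq:prob} is called
reduced-rank regression. Closed-form solutions were given there by
Izenman~\cite{Izenman}, and for a two-sided version of the problem by
Sondermann~\cite{Sondermann} and by Friedland and Torokhti~\cite{FT}.

Problem~\eqref{eq:prob} includes the classical problem of low-rank
approximation. Indeed, let $m\le n$ and let $\X$ consist of the first $m$
columns of the identity. Then $A\X$ runs over all $n\times m$ matrices of
rank at most $k$, and the result of~\cite{HH} becomes the theorem of
Schmidt~\cite{Schmidt} and of Eckart and Young~\cite{EY}: the $k$ leading
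terms of the singular value decomposition (SVD) of $\Y$ form a closest such
matrix to $\Y$ in the Frobenius norm. A proof that quotes the Eckart--Young
theorem thus quotes a special case which holds all the non-convex
difficulty. To judge how simple such a proof is, one must count the proof of
that special case too.

\subsection{Problem Statement and Contributions}

We address two questions.
\begin{enumerate}
\item Can \eqref{eq:prob} be solved directly, without first being turned
into another low-rank problem?
\item Can the minimizer and its error come out of a single computation?
\end{enumerate}
Both answers are positive.

\medskip
\textbf{Optimality of the solution.} We correct an arbitrary admissible
matrix along one direction orthogonal to its image. This raises the rank by
at most one and lowers $J$ by a known amount. Repeating the step leads to a
rank at which the constraint no longer matters.

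\medskip
\textbf{Value of the error.} The same correction takes the closed-form
solution for $k$ to the closed-form solution for $k+1$. The error formula is
the sum of the successive gains.

\medskip
The theorem is not ours; the contribution is the proof.
Section~\ref{sec:notations} fixes the notations, and Section~\ref{sec:art}
reviews earlier proofs. Section~\ref{sec:approach} states the theorem and
explains the argument, which Section~\ref{sec:eval} illustrates and compares
with the shortest earlier one. The complete proof is in
Appendices~\ref{app:thm} and~\ref{app:lem}.

\section{Notations}\label{sec:notations}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the
Frobenius norm, $I_m$ for the identity of size $m$, and $\X^\dagger$ for the
Moore--Penrose pseudo-inverse of $\X$. All we need to know about the latter
is that $\PX=\X^\dagger\X$ is an orthogonal projector with $\X\PX=\X$.

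Put $q=\min(m,n)$. We define the projected data $\Z$ and fix any SVD of it:
\begin{equation}\label{eq:Z}
\Z=\Y\PX=\sum_{i=1}^{q}\sigma_i u_i v_i^\T ,
\qquad \sigma_1\ge\dots\ge\sigma_q\ge0,
\end{equation}
with orthonormal $u_1,\dots,u_q\in\Rr^n$ and orthonormal
$v_1,\dots,v_q\in\Rr^m$. For an integer $k\ge0$, let
\[
\PZ{k}=\sum_{i=1}^{\min(k,q)}u_iu_i^\T .
\]
Empty sums are zero. The statement in~\cite{HH} is written for $m\le n$,
that is, for $q=m$.

\section{State-of-the-Art Proofs}\label{sec:art}

The proofs known to us have two stages: a reduction to the approximation of
a single matrix, and the solution of that approximation problem. We review
them in turn. Nothing in this section is used in our proof.

\subsection{Reductions of Problem~\eqref{eq:prob}}

\textbf{Reduction by optimality conditions.} H\'eas and Herzet~\cite{HH}
show by closedness and coercivity that a minimizer exists. They factor it as
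$PQ^\T$ with $P^\T P=I_k$ and eliminate $Q$ through a first-order condition.
For the remaining problem in $P$, they quote the optimality of proper
orthogonal decomposition, which is a form of the Eckart--Young theorem.

\medskip
\textbf{Reduction by orthogonal splitting.} A quicker reduction is the
identity
\begin{equation}\label{eq:split}
J(A)=\|\Z-A\X\|_F^2+\|\Y-\Z\|_F^2 .
\end{equation}
One applies the Eckart--Young theorem to $\Z$ and checks that its truncated
SVD has the form $A\X$. Friedland and Torokhti~\cite{FT} argue in this way
in SVD coordinates, as do Rudkiewicz and Verbockhaven~\cite{RV} in a recent
account of reduced-rank regression. The extensions to Hilbert spaces by
H\'eas and Herzet~\cite{HHmaps} and by Carere and Lie~\cite{CL} follow the
same plan.

\subsection{Proofs of the Eckart--Young Theorem}\label{sec:EY}

It then remains to bound $\|\Z-B\|_F^2$ from below when $\rank(B)\le k$.

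\medskip
\textbf{Proof by singular value inequalities.} The bound follows quickly
from Weyl's inequalities, see~\cite{Shiozaki}, or from von Neumann's trace
inequality, see~\cite[Section~3.1.3]{BSS}. The work is then in the proof of
the inequality.

\medskip
\textbf{Proof by critical points.} One can also show that a minimizer exists
and analyze the critical points, as Xu, Yang and Wu do
in~\cite[Appendix~F]{XYW}.

\medskip
\textbf{Proof by projection and weights.} Let $P$ be the orthogonal
projector onto the image of $B$, and let $t_i=\|Pu_i\|_2^2$. One establishes
successively
\begin{gather}
\|\Z-B\|_F^2\ \ge\ \|\Z-P\Z\|_F^2
=\sum_{i}\sigma_i^2-\sum_i\sigma_i^2t_i,\label{eq:old1}\\
0\le t_i\le1,\qquad \sum_i t_i\le\operatorname{trace}(P)\le k,\label{eq:old2}\\
\sum_i\sigma_i^2t_i\le\sum_{i\le k}\sigma_i^2 .\label{eq:old3}
\end{gather}
The last line is deduced from \eqref{eq:old2} by an exchange argument or a
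summation by parts. This reasoning goes back in substance to
Schmidt~\cite{Schmidt}, and \eqref{eq:old3} is Fan's maximum
principle~\cite{Fan}. Combined with \eqref{eq:split}, it is the shortest
earlier self-contained solution of \eqref{eq:prob} that we know.

\medskip
\textbf{Proof by projection and upward induction.} Blum, Hopcroft and
Kannan~\cite[Chapter~3]{BHK} also replace $B$ by a projection of the data.
They find the best subspace by induction on its dimension: in a competing
subspace of dimension $k$, they choose an orthonormal basis whose last
vector is orthogonal to the first $k-1$ singular vectors, and remove that
vector.

\section{The Proposed Approach}\label{sec:approach}

\subsection{Closed-Form Solution to~\eqref{eq:prob}}

The following statement is proved in Appendix~\ref{app:thm}.

\begin{theorem}[H\'eas and Herzet~\cite{HH}]\label{thm}
For all $\X,\Y\in\Rr^{n\times m}$ and every integer $k\ge0$, the matrix
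\begin{equation}\label{eq:sol}
A_k^\star=\PZ{k}\Y\X^\dagger
\end{equation}
is a minimizer of \eqref{eq:prob}, and
\begin{equation}\label{eq:err}
J(A_k^\star)=\sum_{i=k+1}^{q}\sigma_i^2+\|\Y(I_m-\PX)\|_F^2 .
\end{equation}
\end{theorem}

There is no assumption on the ranks of $\X$ and $\Y$. Singular values may be
repeated or zero, and every choice of SVD in \eqref{eq:Z} is allowed.

\subsection{The Rank-One Correction}

If $w$ is a unit vector with $A^\T w=0$, the model $A$ predicts nothing in
the direction $w$. We supply the missing component from the unconstrained
least-squares solution $\Y\X^\dagger$:
\begin{equation}\label{eq:corr}
A\ \longmapsto\ A+ww^\T\Y\X^\dagger .
\end{equation}
This lowers $J$ by exactly $\|\Z^\T w\|_2^2$. When $\rank(A)\le k$, such a
$w$ can be found in the span of $u_1,\dots,u_{k+1}$, so the gain is at least
$\sigma_{k+1}^2$. For $A_k^\star$ and $w=u_{k+1}$, the gain equals
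$\sigma_{k+1}^2$ and the corrected matrix is $A_{k+1}^\star$.

In words, a matrix that beat $A_k^\star$ at rank $k$ would, once corrected,
beat $A_{k+1}^\star$ at rank $k+1$. In the end it would beat the
unconstrained least-squares solution, which is impossible.

The ingredients have precedents. The choice of $w$ is borrowed from the
textbook proof of best low-rank approximation in the \emph{spectral}
norm~\cite[Theorem~2.4.8]{GVL}. There, the vector is used to test the
residual; here it is used to build a new competitor. Picking one vector from
each of several nested subspaces is familiar from Wielandt's minimax
principle~\cite{Wielandt}, and rank-one updates are standard in greedy
algorithms, see for instance~\cite{YK}. The closest earlier argument is the
induction of~\cite{BHK}, which removes a direction from a subspace, whereas
we add one to a matrix. We are not aware of an earlier proof by the downward
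induction used here, although in so classical a subject we cannot rule one
out.

\section{Evaluation}\label{sec:eval}

\subsection{A Toy Example}

Take $\X=\operatorname{diag}(4,1,0)$, $\Y=\operatorname{diag}(2,1,1)$ and
$k=1$. Then $\Z=\operatorname{diag}(2,1,0)$, and we may take for $u_i$ the
canonical basis vectors $e_i$. The rank-one competitor
$A=\frac14(e_1+e_2)e_1^\T$ has cost $4$ and misses the direction
$w=(e_1-e_2)/\sqrt2$. Correction \eqref{eq:corr} gains
$\|\Z^\T w\|_2^2=\frac52$ and gives a matrix of rank two and cost $\frac32$.
The induction step compares these two numbers with $\sigma_2^2=1$ and
$J(A_2^\star)=1$ respectively:
\[
J(A)=\tfrac32+\tfrac52\ \ge\ J(A_2^\star)+\sigma_2^2=J(A_1^\star)=2 .
\]

\subsection{Comparison with Earlier Proofs}

Compared with~\cite{HH}, the proof needs no existence argument, no
factorization of the unknown, no optimality condition and no quoted
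approximation theorem. It uses neither Weyl's nor von Neumann's inequality.
The only singular values that appear are those in the statement.

The most demanding comparison is with the route
\eqref{eq:split}--\eqref{eq:old3}, which is already short. Both proofs use
ordinary least squares, in \eqref{eq:split} or in our base case. The earlier
route then has four further steps, which we treat as follows.
\begin{itemize}
\item \emph{The passage \eqref{eq:old1} from matrices to subspaces} is
replaced by the expansion of one square, involving a single vector. No
auxiliary optimization problem is introduced.
\item \emph{The trace count \eqref{eq:old2}} is replaced by the fact that
$k+1$ vectors in a space of dimension at most $k$ are dependent.
\item \emph{The extremal inequality \eqref{eq:old3}}, which is the core of
that route, is not needed. We only use that an average is at least its
smallest term.
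\item \emph{The evaluation of $J(A_k^\star)$}, required to see that the
bound is attained, is no longer a separate computation. It is the equality
case of the induction step.
\end{itemize}
The price is an induction on $k$, whose hypothesis is the theorem itself.

\section{Conclusion}

The optimal low-rank DMD and its error both follow from one identity, which
measures the gain of a rank-one correction. The argument covers arbitrary
data and never leaves the original problem. By the remark in
Section~\ref{sec:context}, it yields the Eckart--Young theorem as a special
case instead of relying on it.

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

We use the following identity, which is checked in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem}
If $A\in\Rr^{n\times n}$ and $w\in\Rr^n$ satisfy $\|w\|_2=1$ and
$A^\T w=0$, then
\[
J(A)=J(A+ww^\T\Y\X^\dagger)+\|\Z^\T w\|_2^2 .
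\]
\end{lemma}

The matrix $A_k^\star$ is admissible because $\rank(\PZ{k})\le k$. We prove
its optimality and \eqref{eq:err} by downward induction on $k$.

Suppose $k\ge q$. Then $A_k^\star\X=\PZ{k}\Z=\Z$. Since $I_m-\PX$ is an
orthogonal projector and $\X(I_m-\PX)=0$, every matrix $A$ satisfies
\[
J(A)\ \ge\ \|(\Y-A\X)(I_m-\PX)\|_F^2=\|\Y(I_m-\PX)\|_F^2=J(A_k^\star),
\]
which gives both claims.

Now suppose $k<q$ and that both claims hold for $k+1$. Let $\rank(A)\le k$.
The $k+1$ vectors $A^\T u_1,\dots,A^\T u_{k+1}$ are linearly dependent, so
$A^\T w=0$ for some $w=\sum_{i=1}^{k+1}c_iu_i$ with $\sum_i c_i^2=1$.
By \eqref{eq:Z}, $\|\Z^\T w\|_2^2=\sum_i c_i^2\sigma_i^2\ge\sigma_{k+1}^2$.
As $A+ww^\T\Y\X^\dagger$ has rank at most $k+1$, Lemma~\ref{lem} and the
induction hypothesis give
\[
J(A)\ \ge\ J(A_{k+1}^\star)+\sigma_{k+1}^2\ =\ J(A_k^\star).
\]
The equality is Lemma~\ref{lem} for the pair $(A_k^\star,u_{k+1})$, since
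$(A_k^\star)^\T u_{k+1}=0$ and
$A_k^\star+u_{k+1}u_{k+1}^\T\Y\X^\dagger=A_{k+1}^\star$. Hence $A_k^\star$
is a minimizer, and the same equality carries \eqref{eq:err} from $k+1$
to~$k$. \qed

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

Put $E=\Y-A\X$ and $z=\Z^\T w$. Since $\Y\X^\dagger\X=\Z$, the corrected
matrix has residual $E-wz^\T$. From $w^\T A=0$ and
$\Y\Z^\T=\Y\PX\Y^\T=\Z\Z^\T$ we get $w^\T Ez=w^\T\Y\Z^\T w=\|z\|_2^2$.
Therefore
\[
\|E-wz^\T\|_F^2=\|E\|_F^2-2\,w^\T Ez+\|z\|_2^2=J(A)-\|z\|_2^2 ,
\]
which is the stated identity. \qed

\end{document}
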